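# How Far One Edge Can Move the Nucleolus of a Matching Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Könemann, Pashkovich and Toth showed that the nucleolus of a weighted matching game can be computed in polynomial time, even when the core is empty. We determine how robust this allocation is. We construct $n$-player matching games in which changing one edge weight by $\delta$ moves every payoff of the unique leastcore allocation by $\Omega(n\delta)$. This is tight: a nucleolus payoff never moves by more than $O(n\delta)$, and it moves by at most $2\delta$ if the core is non-empty before and after the change. If each player may have two partners, a payoff can move by $2^{\Omega(n)}\delta$, even in bipartite games with non-empty core.

## 1 Introduction

Suppose that some firms can pair up for joint projects and have agreed on a rule for dividing the proceeds. The value of each project is an estimate, often supplied by the two firms involved. If one estimate is off by a dollar, how much money changes hands?

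In this paper a *game* on a set $V$ of $n\ge2$ players is a monotone function $\nu:2^V\to\mathbb R$ that vanishes on sets of size at most one. A graph $G=(V,E)$ with weights $w\ge0$ defines the *matching game* $\nu_w$, where $\nu_w(S)$ is the maximum weight of a matching in $G[S]$. In the *2-matching game*, the maximum is instead over edge sets of $G[S]$ with all degrees at most two, each edge being used at most once.

An *allocation* is a vector $x\geq 0$ with $x(V)=\nu(V)$. The *excess* of a coalition $S$ is $\operatorname{ex}(x,S)=x(S)-\nu(S)$. The *core* consists of the allocations with no negative excess, and the *leastcore* of those that maximize the smallest excess. Let $\theta(x)$ list the excesses of the non-empty proper coalitions in non-decreasing order. The *nucleolus* $\eta(\nu)$ is the unique allocation that maximizes $\theta$ lexicographically [14]. For a matching game we write $\eta(w)$.

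Könemann, Pashkovich and Toth [8] proved that $\eta(w)$ is computable in polynomial time. The difficult case was that of an empty core, and they asked what happens when players have larger capacities. One would like to strengthen their theorem to say that the output is insensitive to errors in the input. Our first result determines, up to constants, how far this is possible.

**Theorem 1.** *The following hold for matching games on $n$ players.*

*(a) For infinitely many $n$, there are weights $w,w'$ on a connected graph that differ by some $\delta>0$ on a single edge, such that both leastcores are single points and every player's payoff differs between them by at least $n\delta/15$.*

*(b) On every graph, $\|\eta(w)-\eta(w')\|_\infty\le(2n+3)\|w-w'\|_1$.*

*(c) If $w,w'$ differ by $\delta$ on a single edge and both cores are non-empty, then $\|\eta(w)-\eta(w')\|_\infty\le2\delta$.*

Measure both weights and payoffs in the $\ell_1$ norm. By (a), every rule that selects a leastcore allocation has Lipschitz constant $\Omega(n^2)$ on some graphs. By (b), the nucleolus attains $O(n^2)$ on all graphs. In the example for (a), the altered edge lies in no maximum weight matching, yet one of its endpoints gains at least $n\delta/15$ by *lowering* its weight by $\delta$.

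Our second result shows that no polynomial bound survives at capacity two. A *circuit* with $k$ gates is a sequence $z_1,\dots,z_k$ of functions of $t\in[-1,1]$, where $z_1=t$ and each later $z_g$ is one of
$$-z_a,\qquad \min(z_a,z_b),\qquad z_a+z_b+c\qquad (a,b<g,\ \ c\in\{-1,0,1\}).$$
It is *bounded* if every $z_g$ takes values in $[-1,1]$.

**Theorem 2.** *From a bounded circuit with $k$ gates one can construct in polynomial time a bipartite graph with $O(k)$ nodes, maximum degree six and non-negative integer weights of size $O(k)$, together with an edge $e$, a node $v$ and an integer $W$, such that the following holds. For every $t\in[-1,1]$, adding $2t$ to the weight of $e$ gives a 2-matching game with non-empty core whose nucleolus pays $W+z_k(t)$ to $v$.*

Consequently one edge weight can be amplified by a factor $2^{\Omega(n)}$. It is also NP-hard to approximate, within additive error less than $1/4$, the best payoff that a player can obtain by adjusting one weight in a given interval (Corollary 9).

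Finally, matching games remain well conditioned under perturbations that leave the class.

**Theorem 3.** *Let $\nu$ be a matching game on $n$ players, and let $\nu'$ be any game with $|\nu(S)-\nu'(S)|\le\delta$ for all $S$. Then $\|\eta(\nu)-\eta(\nu')\|_\infty\le(2n+1)^2\delta$. For infinitely many $n$ there is such a pair with $\delta>0$ and distance at least $n^2\delta/900$.*

The example in Section 2 is suggested by the leastcore formulation of [8]. There the nodes of a blossom move together, edges tie blossoms to each other, and the equation $x(V)=\nu(V)$ couples them all. We let one edge tie two large groups that absorb money at almost equal rates, so that a small imbalance can be repaired only by a large transfer. Section 3 proves the upper bounds by comparing two nucleoli directly, which avoids accumulating errors over a sequence of linear programs. Section 4 treats capacity two.

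### 1.1 Related Work

Before [8], efficient algorithms for the nucleolus were known for assignment games [16], unweighted matching games [6] and matching games with non-empty core [2]. The problem is NP-hard at capacity three [9]. For capacity two, see [1, 5, 9].

The nucleolus is continuous [14] and piecewise linear [7] in the game, but it is not monotone [12]. Ebert and Ellerbrock [5] showed that in general games it can amplify a change of the value function exponentially. Theorem 2 exhibits this behaviour in bipartite 2-matching games, and Theorem 3 excludes it near every matching game.

Kumabe and Yoshida [10] studied Lipschitz allocations for matching games in the $\ell_1$ norm. They observed that exact core allocations require a constant of $\Omega(n)$, and obtained constants independent of $n$ for approximate cores. We know of no earlier superlinear lower bound, and no earlier polynomial upper bound, for the nucleolus of general weighted matching games.

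Several of our tools have precedents.

- Lemmas 4 and 5 are forms of Kohlberg's criterion [7], and Lemma 5(ii) parallels [8, Lemma 3].
- The threshold argument in Section 3 resembles the cut conditions for max-balanced potentials [15] and the bisection property of assignment games [11]. It uses the alternating path exchange familiar from valuated delta-matroids [4].
- The edge lengths in Section 4 are those used for core separation in [3]. Iterating the tent map is a standard device for piecewise linear circuits [17].

### 1.2 Lexicographic Optimality

The first lemma lets us certify a guess for the nucleolus one excess level at a time.

**Lemma 4.** *Let $x$ be an allocation, $d=\eta(\nu)-x$ and $\alpha\in\mathbb R$. If $d(S)=0$ whenever $\operatorname{ex}(x,S)<\alpha$, then $d(S)\ge0$ whenever $\operatorname{ex}(x,S)\le\alpha$.*

*Proof.* Otherwise $\theta(\eta(\nu))$ contains all entries of $\theta(x)$ below $\alpha$, with multiplicity, and at least one further entry below $\alpha$. It is then lexicographically smaller than $\theta(x)$, a contradiction. ∎

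Call a coalition *tight* for $x$ if it minimizes $\operatorname{ex}(x,S)$ over all $S\subseteq V$, including $\varnothing$ and $V$.

**Lemma 5.** *Let $x=\eta(\nu)$.*

*(i) If $\tau\in\mathbb R^V$ is non-zero and $\tau(V)=0$, then*
$$\min_{S:\,\tau(S)>0}\operatorname{ex}(x,S)=\min_{S:\,\tau(S)<0}\operatorname{ex}(x,S).$$

*(ii) Every player lies outside some tight coalition.*

*Proof.* We first let $x$ be the prenucleolus, the unique lexicographic maximizer of $\theta$ subject only to $x(V)=\nu(V)$ [13].

If the left side in (i) were smaller, adding a small positive multiple of $\tau$ would raise the smallest excess among the coalitions with $\tau(S)\ne0$ and leave the other excesses unchanged. This would improve $\theta$. The opposite inequality is excluded by using $-\tau$.

For (ii), we may assume that $\varnothing$ is not tight, so $V$ is not tight either. If all tight coalitions contained $u$, then $\tau=\chi^{\{u\}}-\frac1n\chi^V$ would be positive on all of them, contradicting (i).

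Finally, if $T$ is tight and $u\notin T$, monotonicity gives $0\le\operatorname{ex}(x,T\cup\{u\})-\operatorname{ex}(x,T)\le x_u$. So $x\ge0$, and $x$ is the nucleolus. ∎

## 2 A Lower Bound for Matching Games

### 2.1 Markets

A *market* of type $(p,q)$ consists of $p\ge1$ nodes called *hubs* and $q$ disjoint triangles, with every hub joined to all $3q$ triangle nodes. All of its edges have weight $5$.

Take disjoint markets of types $(p_i,q_i)$. Two of them, indexed $0$ and $*$, have $q_i=2p_i-1$, and any others have $q_i=2p_i$. Join a hub of market $0$ to a hub of market $*$ by an edge $e$ of weight less than $10$. We call $e$ and the hub–triangle edges within markets *hub edges*. For use in the Appendix, we also allow *extra edges* of weight at most $5$, each joining a hub to a triangle node of another market.

A matching earns at most $5$ inside each triangle and at most $5$ per hub. Since $p_i\le q_i$, this bound is attained, and $\nu(V)=5\sum_i(p_i+q_i)$. No maximum weight matching uses $e$.

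Suppose that numbers $0<a_i<5/2$ satisfy
$$w(e)=10-a_0-a_*,\qquad \sum_i(3q_i-p_i)\,a_i=5\sum_iq_i. \tag{1}$$
Let $x$ pay $a_i$ to each triangle node and $5-a_i$ to each hub of market $i$. By (1), $x$ is an allocation, and $x(f)=w(f)$ for every hub edge $f$. Here $x(f)$ is the total payoff of the ends of $f$.

Put $\varepsilon=\sum_iq_i(2a_i-5)<0$. For every matching $M$ in $G[S]$,
$$x(S)-w(M)=\varepsilon+\sum_{\substack{\text{triangles with}\\ \text{no edge in }M}}(5-2a_i)+\sum_{\text{extra }f\in M}\big(x(f)-w(f)\big)+x\big(S\setminus V(M)\big), \tag{2}$$
where $i$ denotes the market of the triangle.

A matching is *bare* if it consists of one edge from each triangle. It is *regular* if it consists of a bare matching and any number of hub edges.

**Lemma 6.** *Suppose that $d(V)=0$ and $d(V(M))\ge0$ for all regular $M$. Then $d(V(M))=0$ for all regular $M$. Moreover, there are numbers $s_i$ such that $d$ equals $s_i$ on the triangle nodes and $-s_i$ on the hubs of market $i$, and*
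$$s_0+s_*=0,\qquad\sum_i(3q_i-p_i)\,s_i=0. \tag{3}$$

*Proof.* Choose a bare matching uniformly at random. It leaves one free node in each triangle. Extend it as follows.

- With probability $1/5$, add nothing.
- With probability $2/5$, match every hub to a free node of its market.
- With probability $2/5$, add $e$ and match every other hub to a free node of its market.

In the last two cases, the hubs are assigned to distinct triangles uniformly at random.

Each hub is covered with probability $4/5$. The expected number of free nodes used in market $i$ is $\frac25(2p_i-1)$ for $i\in\{0,*\}$ and $\frac45p_i$ otherwise. In both cases this equals $\frac25q_i$. So each triangle node is covered with probability $\frac23+\frac13\cdot\frac25=\frac45$ as well.

The expectation of $d(V(M))$ is therefore $\frac45d(V)=0$. Hence $d(V(M))=0$ throughout the support, which includes all bare matchings. Each hub edge $f$ can be added to some bare matching, so $d(f)\ge0$. Each hub edge also occurs in a matching of the support, so $d(f)=0$. This gives the first claim, the form of $d$, and $s_0+s_*=0$. The last equation is $d(V)=0$. ∎

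### 2.2 Changing One Edge

*Proof of Theorem 1(a).* Let $m\ge10$. Use only markets $0$ and $*$, of types $(m,2m-1)$ and $(m+1,2m+1)$, and no extra edges. Then $n=14m+1$. For $0\le\delta\le1/(2m)$, put $w(e)=6-\delta$ and
$$a_0=\tfrac85+\big(m+\tfrac25\big)\delta,\qquad a_*=\tfrac{12}5-\big(m-\tfrac35\big)\delta .$$
Both numbers lie in $(0,5/2)$. They satisfy $a_0+a_*=4+\delta$ and $(5m-3)a_0+(5m+2)a_*=20m$, which is (1).

By (2), the smallest excess of $x$ is $\varepsilon$, and it is attained by $V(M)$ for every regular $M$. If $y$ is in the leastcore, Lemma 6 therefore applies to $d=y-x$. Equations (3) read
$$s_0+s_*=0,\qquad (5m-3)s_0+(5m+2)s_*=0,$$
so $d=0$. Thus the leastcore is $\{x\}$.

Between $w(e)=6$ and $w(e)=6-\delta$, every payoff changes by at least $(m-\frac35)\delta\ge n\delta/15$. The endpoint of $e$ in market $*$ is among the players who gain. ∎

## 3 Upper Bounds

Let $\nu=\nu_w$ be a matching game and let $\nu'$ be a second game. Put $x=\eta(\nu)$, $x'=\eta(\nu')$, $d=x'-x$ and $D=\|d\|_\infty$. Write $\operatorname{ex}(S)=x(S)-\nu(S)$ and $\operatorname{ex}'(S)=x'(S)-\nu'(S)$, and let $\varepsilon,\varepsilon'$ be their minima over all $S\subseteq V$. We treat two settings together.

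- **Setting E.** Here $\nu'=\nu_{w'}$, where $w'$ differs from $w$ by $\delta$ on a single edge $e$. We fix an endpoint $u$ of $e$, and assume that some coalition avoiding $u$ is tight for both $x$ and $x'$.
- **Setting G.** Here $\nu'$ is any game with $|\nu'(S)-\nu(S)|\le\delta$ for all $S$.

For a threshold $r\in(0,D)$, define $\sigma_r\in\{-1,0,1\}^V$ by $\sigma_r(v)=\operatorname{sign}(d_v)$ if $|d_v|>r$, and $\sigma_r(v)=0$ otherwise. Then $d=\int_0^D\sigma_r\,dr$.

In Setting E, call $r$ *good* if its distance from $|d_u|$ exceeds $\delta$. In Setting G, call $r$ good if its distance from every $|d_v|$ exceeds $2\delta$. A *good direction* is a combination, with positive coefficients, of one or more vectors $\sigma_r$ with $r$ good. It is non-zero at each node with $|d_v|=D$.

**Lemma 7.** *Let $\tau$ be a good direction and let $\tau(S)<\tau(S')$. In Setting E, assume also that $u\notin S\cap S'$. Then there are coalitions $R,R'$ with $\tau(R)>\tau(S)$, $\tau(R')<\tau(S')$ and*
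$$\operatorname{ex}(R)+\operatorname{ex}'(R')<\operatorname{ex}(S)+\operatorname{ex}'(S').$$

*Proof.* Let $M$ be a maximum $w$-weight matching in $G[S]$. Let $M'$ be a maximum weight matching in $G[S']$, with respect to $w'$ in Setting E and to $w$ in Setting G.

Some component of the graph $(V,M\cup M')$ has a node set $K$ with $\tau(S\cap K)<\tau(S'\cap K)$. Exchange the two coalitions on $K$:
$$R=(S\setminus K)\cup(S'\cap K),\qquad R'=(S'\setminus K)\cup(S\cap K).$$
The vector $y=\chi^R-\chi^S=\chi^{S'}-\chi^{R'}$ satisfies $\tau\cdot y>0$. It vanishes at nodes covered by both matchings. Since the component is a node, a path or a cycle, $y$ has at most two non-zero entries.

There is a good $r$ with $\sigma_r\cdot y>0$. Write $d\cdot y=p+q$, where $p,q$ are the terms $y_vd_v$ from the support of $y$, padded with a zero if necessary. The inequality $\sigma_r\cdot y>0$ means that, after renaming, $p>r$ and $q\ge-r$. Thus $d\cdot y=(p-r)+(q+r)>0$, and
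$$d\cdot y\ \ge\ \big||d_v|-r\big|\qquad\text{whenever }y_v\ne0. \tag{4}$$

Exchanging $M$ and $M'$ on $K$ gives matchings in $G[R]$ and $G[R']$. We use them to bound the loss $L=\nu(S)+\nu'(S')-\nu(R)-\nu'(R')$.

In Setting G, they show that $\nu(R)+\nu(R')\ge\nu(S)+\nu(S')$. Hence $L\le2\delta<d\cdot y$ by (4).

In Setting E, they show that $L\le0$ unless $e$ lies in the component and belongs to exactly one of $M,M'$. In that case $L\le\delta$. Moreover, $u$ then lies in $K$ and in exactly one of $S,S'$, so $y_u\ne0$ and (4) gives $d\cdot y>\delta$.

In all cases, the sum of the two excesses changes by $L-d\cdot y<0$. ∎

**Lemma 8.** *No good direction $\tau$ has $\tau(V)=0$.*

*Proof.* Suppose that $\tau(V)=0$. Let $\varphi$ and $\varphi'$ be the common values in Lemma 5(i) for $x$ and $x'$. Choose $T$ tight for $x$ and $T'$ tight for $x'$. In Setting E, choose $T=T'$ avoiding $u$.

We first show that $\tau(T)=\tau(T')=0$. If $\tau(T)\le0$, put $S=T$. Otherwise Lemma 5(i) provides a coalition $S$ that is tight for $x$ and has $\tau(S)<0$. Similarly, put $S'=T'$ if $\tau(T')\ge0$, and otherwise take $S'$ tight for $x'$ with $\tau(S')>0$. In Setting E, at least one of $S,S'$ equals $T$.

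If $\tau(S)<\tau(S')$, Lemma 7 gives $\operatorname{ex}(R)+\operatorname{ex}'(R')<\varepsilon+\varepsilon'$, which is impossible. So $\tau(S)=\tau(S')=0$, and hence $\tau(T)=\tau(T')=0$.

Now apply Lemma 7 to $T$ and a coalition $S'$ with $\tau(S')>0$ and $\operatorname{ex}'(S')=\varphi'$. Since $\tau(R)>0$, we obtain
$$\varphi+\varepsilon'<\varepsilon+\varphi'.$$
Apply it also to a coalition $S$ with $\tau(S)<0$ and $\operatorname{ex}(S)=\varphi$, and to $T'$. Since $\tau(R')<0$, we obtain
$$\varepsilon+\varphi'<\varphi+\varepsilon'.$$
These inequalities contradict each other. ∎

By Lemma 8, the integer $\sigma_r(V)$ is non-zero for every good $r$. It also has the same sign for all good $r$, since two vectors whose sums have opposite signs could be combined into a good direction with sum zero. Let $\beta$ be the measure of the set of thresholds that are not good. Then
$$D-\beta\le\Big|\int_{r\text{ good}}\sigma_r(V)\,dr\Big|\le|d(V)|+n\beta .$$
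As $|d(V)|=|\nu'(V)-\nu(V)|\le\delta$, we conclude that
$$D\le\delta+(n+1)\beta. \tag{5}$$

*Proof of the upper bound in Theorem 3.* In Setting G we have $\beta\le4n\delta$, so (5) gives $D\le(2n+1)^2\delta$. ∎

The lower bound in Theorem 3 is proved in the Appendix.

*Proof of Theorem 1(b).* By the triangle inequality, it suffices to vary the weight of one edge. Fix a value of that weight. The nucleolus is continuous in the game [14], so for all sufficiently close values, every coalition tight for $x'$ is also tight for $x$. By Lemma 5(ii), we are then in Setting E. There $\beta\le2\delta$, and (5) gives $D\le(2n+3)\delta$. A function on an interval that satisfies this bound locally at every point satisfies it globally. ∎

*Proof of Theorem 1(c).* Both $\varnothing$ and $V$ are tight for $x$ and for $x'$, so we are in Setting E. Suppose that $r$ is good. By Lemma 8, $\sigma_r(V)\ne0$. Lemma 7, applied to $(\varnothing,V)$ or to $(V,\varnothing)$, then produces a negative excess, which is impossible. So no threshold is good, and $D=\beta\le2\delta$. ∎

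## 4 Capacity Two

Lemma 7 depends on an exchange that affects at most two players. In a 2-matching game, a cycle can tie four payoffs together. We use such cycles to implement gates, and keep them far enough apart that they do not interfere.

### 4.1 The Construction

Fix a bounded circuit and put $z_0=0$. Give each gate the following affine expressions, called its *tests*.

| Gate | Tests |
|---|---|
| $z_1=t$ | $z_1-2t,\quad -z_1$ |
| $z_g=-z_a$ | $z_g+z_a,\quad -z_g-z_a$ |
| $z_g=z_a+z_b+c$ | $z_g-z_a-z_b-c,\quad -z_g+z_a+z_b+c$ |
| $z_g=\min(z_a,z_b)$ | $z_g,\quad -z_g+2z_a,\quad -z_g+2z_b$ |

Evaluate the tests of gate $g$ at the values computed by the circuit. Their minimum $\mu_g$ lies in $[-1,1]$. It is attained both by a test containing $+z_g$ and by a test containing $-z_g$.

By repeating variables and padding with $z_0$, write each test as a sum of two positive occurrences of variables, two negative occurrences, and a constant $\kappa\in[-2,2]$. Only the constant $\kappa=-2t$ of the first test depends on $t$.

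**The graph.** For a variable $z_i$ with $m_i$ occurrences, build a *tube*: the Cartesian product of a 4-cycle with a path on the nodes $0,1,\dots,3m_i$. We call the copies of the 4-cycle *rings*, and the edges between consecutive rings *rungs*. Give the nodes signs $\operatorname{sg}(v)=\pm1$ according to a bipartition of the tube.

Represent the $j$-th occurrence of $z_i$ by a node of ring $j'=3j$ whose sign is that of the occurrence. For each test, join its four nodes by a 4-cycle with alternating signs, its *test cycle*. The resulting graph is simple and bipartite, with $O(k)$ nodes and maximum degree six.

**The weights.** Let $A=3k+1$ and $W=8A$. Let $R_0$ be ring $0$ of the tube of $z_0$. Put $\pi_v=0$ on $R_0$ and $\pi_v=W$ elsewhere. Define
$$w(uv)=\tfrac12(\pi_u+\pi_v)-\gamma(uv),$$
where $\gamma=0$ on ring edges and $\gamma=A$ on rungs. On the cycle of a test of gate $g$ with constant $\kappa$, three edges have $\gamma=1$ and the fourth has $\gamma=2A+3g+\kappa-3$.

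All weights are non-negative and of size $O(k)$. One edge $e$ has weight $W-2A+2t$, and the others have fixed integer weights.

### 4.2 Identifying the Nucleolus

*Proof of Theorem 2.* For $v$ in the tube of $z_i$, let
$$x_v=\pi_v+\operatorname{sg}(v)\,z_i(t).$$
We show that $x$ is the nucleolus. Any positive node in the tube of $z_k$ then receives $W+z_k(t)$.

Give the edge $uv$ the *length* $\ell(uv)=\frac12(x_u+x_v)-w(uv)$. Ring edges have length $0$, rungs have length $A$, and test edges have non-negative length. A test cycle of gate $g$ has length $2A+3g$ plus the value of its test. The shortest test cycles of gate $g$ thus have length $\alpha_g=2A+3g+\mu_g$, and
$$2A<\alpha_1<\dots<\alpha_k\le3A.$$

For every 2-matching $F$ in $G[S]$,
$$x(S)-w(F)=\ell(F)+\sum_{v\in S}\big(1-\tfrac12\deg_F(v)\big)x_v. \tag{6}$$
All terms on the right are non-negative. They vanish when $S=V$ and $F$ is the union of the rings. Hence $x$ is an allocation in the core.

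We next describe the coalitions of small excess.

> **Claim.** Let $\operatorname{ex}(x,S)<3A$, and let $F$ be an optimal 2-matching in $G[S]$. Then every node of $S\setminus R_0$ has degree two in $F$. The non-ring edges of $F$ split into test cycles and pairs of rungs, where the rungs of a pair join the same two rings.

The first statement follows from (6), since $x_v/2\ge3A$ outside $R_0$. For the second, contract every ring. The non-ring edges of $F$ have even degree at every contracted node other than $R_0$, and hence also at $R_0$. They therefore split into cycles of the contracted multigraph.

A cycle using only rungs is a parallel pair. A cycle using only test edges is a test cycle, since distinct test cycles meet distinct rings. A cycle using both kinds travels along a tube between two rings that carry test edges. It then contains at least three rungs and has length at least $3A$, which (6) excludes. This proves the claim.

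Let $d$ be the nucleolus minus $x$. We apply Lemma 4 at increasing levels.

**Level $0$.** The rings and the single nodes of $R_0$ have excess $0$, so $d$ has non-negative sum on each of them. The rings partition $V$ and $d(V)=0$. Hence $d(R)=0$ for every ring $R$, and $d$ vanishes on $R_0$.

**Level $2A$.** By the claim and (6), a coalition $S$ with excess below $2A$ is a union of rings and nodes of $R_0$, so $d(S)=0$. Let $R,R'$ be consecutive rings of a tube. The following coalitions are spanned by cycles with exactly two rungs and otherwise ring edges, so they have excess at most $2A$:

- one of the two rings, together with the ends of an edge of the other;
- the set $R\cup R'$ without the ends of one rung.

By Lemma 4, $d_u+d_v\ge0$ on each ring edge and $d_u+d_v\le0$ on each rung. Summing over the edges of a ring, or over the four rungs, shows that equality holds throughout. So there are numbers $s_i$ with $d_v=\operatorname{sg}(v)s_i$ on the tube of $z_i$, and $s_0=0$.

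**Level $\alpha_g$, for $g=1,\dots,k$.** Assume that $s_0=\dots=s_{g-1}=0$. Let $S$ have excess below $\alpha_g$, and let $F$ be optimal for $S$. By the claim, and since $d$ vanishes on $R_0$,
$$d(S)=\sum_{uv\in F}\tfrac12(d_u+d_v).$$
Ring edges and rungs contribute zero. The test cycles in $F$ are shorter than $\alpha_g$, so they belong to earlier gates and also contribute zero. Thus $d(S)=0$.

Lemma 4 now applies to the node sets of the test cycles of length $\alpha_g$. One of these tests contains $+z_g$ and another contains $-z_g$, while all their other variables are earlier. Hence $s_g\ge0$ and $-s_g\ge0$.

By induction, $d=0$. ∎

**Corollary 9.** *The following hold for bipartite 2-matching games with non-empty core and maximum degree six.*

*(a) For infinitely many $n$, changing one weight by a suitable $\delta>0$ can change a nucleolus payoff by $2^{\Omega(n)}\delta$.*

*(b) Suppose that one weight may be chosen in a given interval of length four. It is NP-hard to approximate the largest resulting nucleolus payoff of a given player within additive error less than $1/4$.*

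*Proof.* The tent map $\Lambda(z)=1+2\min(z,-z)$ needs three gates, all bounded on $[-1,1]$. Its $j$-th iterate satisfies $\Lambda^j(-1)=-1$ and $\Lambda^j(-1+2^{1-j})=1$. Theorem 2 gives a game with $O(j)$ players in which a weight change of $2^{2-j}$ moves a payoff by $2$. This proves (a).

For (b), take a 3-CNF formula and associate $y_i=\Lambda^{2(i-1)}(t)$ with its $i$-th variable. Give a positive literal the value $y_i$ and a negative literal the value $-y_i$. Let $f(t)$ be the minimum, over all clauses, of the largest value of a literal in the clause. A bounded circuit of linear size computes $f$.

If $f(t)>0$, the signs of the $y_i$ give a satisfying assignment. Conversely, $\Lambda^2$ maps each of $[-1,-\frac12]$ and $[\frac12,1]$ onto $[-1,1]$. Working backwards from the last variable, we can therefore realize any truth assignment by some $t$ with all $|y_i|\ge\frac12$. So $\max f\ge\frac12$ if the formula is satisfiable, and $\max f\le0$ otherwise. Now apply Theorem 2. ∎

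For matching games, the problem in (b) can be approximated efficiently. By Theorem 1(b), running the algorithm of [8] at $O(n/\rho)$ equally spaced weights gives additive error $\rho$.

**Open Questions.** Our constructions do not settle the complexity of computing the nucleolus at capacity two, since their nucleoli are easy to evaluate for any fixed $t$. They also use many players of capacity two. How does the sensitivity grow when only a few players have capacity two? For matching games, the optimal constants in Theorems 1 and 3 remain to be found.

## Appendix: Omitted Proof

*Proof of the lower bound in Theorem 3.* Let $m\ge4$ be even. In the construction of Section 2.1, let market $0$ have type $(1,1)$, markets $1,\dots,m-1$ type $(1,2)$, and market $*$ type $(m+1,2m+1)$. Again $n=14m+1$. Put $w(e)=6$.

For $i=0,\dots,m-1$, add an extra edge $f_i$ from the hub of market $i$ to a triangle node of market $i+1 \bmod m$. Give it weight $4.9+\delta$ if $i<m/2$, and weight $4.9-\delta$ otherwise. Here $\delta\ge0$ is sufficiently small in terms of $m$. Call the resulting matching game $\nu_\delta$, and put
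$$a_i=\tfrac85+\delta\Big(\tfrac{m^2}4+\min(i,m-i)\Big)\quad(0\le i<m),\qquad a_*=4-a_0.$$
Since $\sum_{i=0}^{m-1}\min(i,m-i)=m^2/4$, these numbers satisfy (1). Let $x_\delta$ and $\varepsilon_\delta$ be the corresponding allocation and constant in (2). Every extra edge has $x_\delta(f_i)-w(f_i)=1/10$.

Take $\nu=\nu_0$, and let $\nu'(S)$ be the median of $\nu_0(S)-\delta$, $\nu_\delta(S)$ and $\nu_0(S)+\delta$. The function $\nu'$ is monotone and vanishes on sets of size at most one. It is within $\delta$ of $\nu$, and $\nu'(V)=\nu_\delta(V)$. We show that $\eta(\nu')=x_\delta$.

Call $S$ *low* if its excess at $\delta=0$ is at most $\varepsilon_0+1/10$. By (2), every optimal matching of a low coalition at $\delta=0$ has at most one extra edge. For small $\delta$, a matching that is optimal for $\nu_\delta(S)$ is also optimal for $\nu_0(S)$. Hence $|\nu_\delta(S)-\nu_0(S)|\le\delta$, and $\nu'(S)=\nu_\delta(S)$, for all low $S$. By continuity, every other coalition has excess greater than $\varepsilon_\delta+1/10$ under $x_\delta$ in $\nu'$.

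For small $\delta$, each triangle term and each uncovered node in (2) contributes more than $1/10$. So in $\nu'$, the coalitions with excess below $\varepsilon_\delta+1/10$ are exactly the sets $V(M)$ with $M$ regular, and their excess is $\varepsilon_\delta$.

Let $d=\eta(\nu')-x_\delta$. Lemma 4 at level $\varepsilon_\delta$ shows that Lemma 6 applies to $d$. We may therefore use Lemma 4 again, at level $\varepsilon_\delta+1/10$. A bare matching extended by $f_i$ covers a low coalition with at most this excess, so $s_{i+1}-s_i\ge0$ for all $i$ modulo $m$. Thus $s_0=\dots=s_{m-1}$. Equations (3) now give $(5m-3)s_0-(5m+2)s_0=0$, and so $d=0$.

The case $\delta=0$ gives $\eta(\nu)=x_0$. For small $\delta>0$, the two nucleoli differ on market $0$ by $\delta m^2/4\ge n^2\delta/900$. ∎
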